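# Exponentially Small Bias in Predictive Optimization for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy obtained by maximizing an estimated objective looks better than it is. Ito, Yabe and Fujimaki corrected this optimism with an estimator that becomes unbiased in a limit, provided that one can sample from an inflated version of the unknown error distribution. We determine how much bias can be removed using only the $N$ observations, when the parameter is estimated by their mean. For finite feasible sets, we construct an estimator with bias at most $2^{-N}N^{O(1)}$ under every distribution with a finite mean. The base $2$ is optimal for every nontrivial finite problem. For semi-algebraic problems, including bounded mixed-integer linear, quadratic and semidefinite programs, we obtain bias $\exp(-cN/\log^3N)$. A variant has superpolynomially small bias and root mean squared error $N^{-1/2}$ up to logarithms. Some structure is necessary: for a general compact feasible set, a bias of order $1/N$ can be unavoidable.

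## 1. Introduction

In *predictive optimization*, a decision maker estimates the parameter $\theta^*$ of an objective $f(z,\theta^*)$ by $\hat\theta$ and adopts a maximizer $\hat z$ of $f(z,\hat\theta)$. Before acting, she wants to know the true value $f(\hat z,\theta^*)$. The reported optimum $f(\hat z,\hat\theta)$ overstates it on average (Smith & Winkler, 2006).

The main result of Ito et al. (2018, Proposition 4) is an estimator $\rho_h$ with $\mathbb E\rho_h\to\mathbb Ef(\hat z,\theta^*)$ as $h\to0$. It requires draws from the law of $\theta^*+(1+h)(\hat\theta-\theta^*)$. Their algorithm imitates these draws through a normal approximation, and the resulting bias is not bounded.

Later work sharpened the Gaussian theory. Gupta et al. (2021) obtain bias $\tilde O(h)$, with an additional Wasserstein term for non-Gaussian errors. Liu et al. (2024) use antithetic Gaussian perturbations. Chen et al. (2025) obtain bias exponentially small in an inverse bandwidth, for separable threshold rules under Gaussian noise of known variance.

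Less is known for other distributions. Iyengar et al. (2023) remove the bias term of order $1/N$ using an influence function expansion. Chen & Lei (2025) give a binomial Stein identity with an explicit remainder, which is of order $N^{-1/2}$ for the majority rule. Shah & Li (2026) show that exact unbiasedness is impossible even when choosing between two options. Leave-one-out validation has bias of order $1/N$ already in coin tossing (Example 1). To our knowledge, no earlier estimator is known to have superpolynomially small bias over all distributions, even for two strategies.

We make three contributions. The estimators are based on a form of cross-validation in which held-out observations are replaced by duplicates of the remaining ones.

First, for every nontrivial finite problem on a bounded convex data domain, the least worst-case bias is $2^{-N+O(\log N)}$ (Proposition 1 and Theorem 7). The estimator needs no density, margin condition, covariance matrix or sampling oracle.

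Second, we obtain nearly exponential decay for semi-algebraic problems (Theorem 10). This cannot extend to all the compact problems admitted by Ito et al. (Proposition 2).

Third, we address their question about variance. With $m$ calls to the solver, the root mean squared error is $O(m/\sqrt N)$, and for finite problems the bias is $4^{-m}N^{O(1)}$ (Theorem 11).

Unlike Proposition 4 of Ito et al., our results use the fact that $\hat\theta$ is computed from a sample mean. Section 2 gives the setting, Section 3 the lower bounds, and Section 4 the algorithms and their guarantees.

## 2. Predictive Optimization

Let $x_1,\dots,x_N$ be independent observations from a distribution $P$ on $\mathbb R^d$ with finite mean $\theta^*$. Assume $N\ge2$, put $n=N-1$, and let $\hat\theta$ be the sample mean. The objective is
$$f(z,\theta)=\theta^\top a(z)+b(z),\qquad z\in Z,$$
where $Z$ is compact and $a,b$ are continuous. Let $z(y)$ be a measurable maximizer of $f(\cdot,y)$, and write
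$$\hat z=z(\hat\theta),\qquad V(y)=\max_zf(z,y),\qquad B=\max_z|f(z,\theta^*)|.$$
An estimator $\rho$ is an integrable, possibly randomized, function of the data. Its bias is
$$\operatorname{bias}(\rho)=\mathbb E\rho-\mathbb Ef(\hat z,\theta^*).$$
The positive constants $c,C$ may change between occurrences and never depend on $N$ or $P$.

**Example 1** (Coin tossing). Let $x_i\in\{0,1\}$, $f(\mathrm{head},\theta)=\theta$ and $f(\mathrm{tail},\theta)=1-\theta$, with ties resolved as heads. Leave-one-out validation is unbiased for the strategy trained on $N-1$ tosses. For $N=2k$, its bias is therefore
$$-(2\theta^*-1)\,\theta^*\Pr[\mathrm{Bin}(2k-1,\theta^*)=k-1].$$
This has order $1/N$ at $\theta^*=1/2+N^{-1/2}$.

**Example 2** (Discrete decisions). Choosing a path, an assignment or a price list to maximize average observed return gives a finite set $Z$. The constraints may couple the coordinates arbitrarily.

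**Example 3** (Portfolio optimization). Take $f(z,\theta)=\theta^\top z-\lambda z^\top\Sigma z$ on the simplex, possibly with cardinality constraints. This problem is semi-algebraic. Estimation of $\Sigma$ is treated after Theorem 10.

## 3. Unavoidable Bias in the Estimated Value

### 3.1. Finite Feasible Sets

The following proposition quantifies the degree argument of Halmos (1946), which Shah & Li (2026) applied to selection.

**Proposition 1.** *Let $Z$ be finite, and let $X\subseteq\mathbb R^d$ be a convex set on which no single strategy is optimal throughout. For every estimator $\rho$, some two-point distribution on $X$ satisfies*
$$|\operatorname{bias}(\rho)|\ge c\,2^{-N}/\sqrt N,$$
*where $c$ depends only on the problem and on $X$.*

*Proof.* If $V$ were affine on $X$, a strategy optimal at a relative interior point would be optimal throughout. Hence $X$ contains a segment $\{y_0+tw:|t|\le1\}$ along which $V$ has slope $s_-$ for $t<0$ and slope $s_+>s_-$ for $t>0$. If $0<|t|<1$, the objective of any strategy optimal at $y_0+tw$ agrees along this line with the corresponding affine piece of $V$.

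Put $k=\lfloor n/2\rfloor$ and $\beta=(k+\frac12)/N$. Let $x_i=y_0+(\xi_i-\beta)w$ with $\xi_i\sim\mathrm{Bernoulli}(\pi)$. Then
$$\mathbb Ef(\hat z,\theta^*)=V(y_0)+(\pi-\beta)\bigl(s_-+(s_+-s_-)\Pr[\mathrm{Bin}(N,\pi)>k]\bigr).$$
The probability has derivative $N\binom nk\pi^k(1-\pi)^{n-k}$. Thus the right side is a polynomial of degree $N+1$ with leading coefficient $\pm(s_+-s_-)\binom nk$, whereas $\mathbb E\rho$ has degree at most $N$. By Chebyshev's theorem, a monic polynomial of degree $N+1$ has maximum modulus at least $2\cdot4^{-N-1}$ on $[0,1]$. Finally, $\binom nk\ge c2^N/\sqrt N$. □

### 3.2. General Compact Feasible Sets

Ito et al. also allow any compact $Z\subseteq\mathbb R^d$ for which $(a,b)$ is continuous and injective and the maximizer is unique almost everywhere. These conditions do not suffice for rapid decay. The construction uses the secret sharing scheme of Shamir (1979).

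**Proposition 2.** *There is a single problem of this kind with $d=2$ such that, for all large $N$, every estimator has $|\operatorname{bias}|\ge c/N$ under some distribution on $[-1,1]^2$.*

*Proof.* For each $N\ge2$, put $k_+=\lfloor N/2\rfloor$ and $k_-=N-k_+$. Take a finite field $\mathbb F$ of characteristic two with at least $N^2$ elements, and a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. Assign rationally independent numbers $\operatorname{code}(e,u,w)\in[4^{-N},2\cdot4^{-N}]$ to the triples in $\{\pm\}\times\mathbb F^2$.

Call a multiset of $N$ triples *complete* if, for each sign $e$, it contains $k_e$ triples of that sign with distinct values of $u$. Interpolation of the pairs $(u,w)$ then determines polynomials $H_e$ of degree less than $k_e$. Define the label $\omega=\chi(h_++h_-)$, where $h_e$ is the coefficient of $u^{k_e-1}$ in $H_e$. Place the average of the $N$ codes in a set $A_\omega$. By rational independence, no number receives both labels. Do this for all $N$, add $0$ to both sets, and define
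$$Z=(\{1\}\times A_+)\cup(\{-1\}\times A_-),\qquad f(z,\theta)=z_1\theta_1+2z_2\theta_2-z_2^2 .$$
The set $Z$ is countable and compact, $a$ is injective, and ties occur only on countably many lines.

Now fix $N$ and draw $H_+,H_-$ independently and uniformly, with label $\omega$. Given these polynomials, generate each observation as
$$x=\bigl(\mathbf 1\{e=+\}-k_+/N,\ \operatorname{code}(e,u,H_e(u))\bigr),$$
where $e=+$ with probability $k_+/N+t$ and $u$ is independent and uniform. Thus $\theta_1^*=t$. Comparing $\hat z$ with $(\hat z_1,0)$ gives $0\le\hat z_2\le2\hat\theta_2$, so
$$f(\hat z,\theta^*)=t\hat z_1+O(16^{-N}).$$

On a complete sample, $\hat\theta_1=0$ and the unique maximizer is $(\omega,\hat\theta_2)$. On an incomplete sample, some $H_e$ has been observed at fewer than $k_e$ points. Its coefficient $h_e$ is then conditionally uniform and independent of the other polynomial, so $\omega$ has conditional mean zero.

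The number $\gamma=\mathbb E[\omega\rho\mid\text{complete}]$ does not depend on $t$, and
$$\mathbb E\bigl[\omega(\rho-f(\hat z,\theta^*))\bigr]=(\gamma-t)\Pr[\text{complete}]+O(16^{-N}).$$
At $t=\pm1/(4\sqrt N)$, Stirling's formula and $|\mathbb F|\ge N^2$ give $\Pr[\text{complete}]\ge c/\sqrt N$. For one of the two signs, the right side has modulus at least $c/N$. The left side is an average of signed biases. □

## 4. Bias Correction Algorithms

In view of Proposition 2, we impose one of two conditions.

**Assumption 3.** *Either*

*(a) $Z$ has $M$ elements and ties are broken by a fixed order; or*

*(b) $Z$, $a$ and $b$ are semi-algebraic, and $z(y)$ is the lexicographically least maximizer.*

### 4.1. Cross-Validation with Duplication

For $0\le r\le n$, let $\mathcal V_r$ be the set of vectors $v\in\mathbb Z_{\ge0}^N$ with sum $N$ and exactly $r$ zero entries. It has $\binom Nr\binom nr$ elements. Write $\hat\theta_v=N^{-1}\sum_iv_ix_i$.

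> **Algorithm 1** Cross-validation with duplication
>
> **Input:** the data and a real polynomial $W(s)=\sum_{r=0}^nW_rs^r$ with $W_0=1$.
>
> **For** each $r\ge1$ with $W_r\ne0$, let $\mathrm{CV}_r$ be the average over $v\in\mathcal V_r$ of
> $$F(v)=\frac1r\sum_{i:v_i=0}f(z(\hat\theta_v),x_i).$$
> In the *sampled version*, use one uniformly random $v\in\mathcal V_r$ instead.
>
> **Output** $\rho_W=-\sum_{r\ge1}W_r\mathrm{CV}_r$.

Evaluation on observations omitted from a resample goes back to Efron (1983). Signed combinations of estimators underlie the generalized jackknife (Schucany et al., 1971). What matters here is the particular resampling law, which yields Lemma 4 below.

Let $\mu_r$ be the law of $\hat\theta_v$ when the data are random and $v$ is uniform on $\mathcal V_r$. In particular, $\mu_0$ is the law of $\hat\theta$. Given $v$, the held-out observations are independent of $\hat\theta_v$. Both versions of the algorithm therefore satisfy
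$$\operatorname{bias}(\rho_W)=-\int f(z(y),\theta^*)\,d\nu_W(y),\qquad \nu_W:=\sum_rW_r\mu_r. \tag{1}$$

For a measurable map $\zeta$ from $\mathbb R^d$ to the unit circle, put $\psi_r=\mathbb E\prod_i\zeta(x_i)^{v_i}$, with $v$ uniform on $\mathcal V_r$. Define
$$\varepsilon(W)=\sup_{P,\zeta}\Bigl|\sum_rW_r\psi_r\Bigr|,\qquad \|W\|=\sum_r|W_r|.$$

**Lemma 4.** *(i) For $W^*(s)=(1-s/2)^n$, we have $\varepsilon(W^*)\le2^{-n}$.*

*(ii) If $\deg W\le n/4$ and $(1-s)^\kappa$ divides $W$, then $\varepsilon(W)\le2\|W\|4^{-\kappa}$.*

*Proof.* The positive entries of $v$ form a uniform composition of $N$ into $N-r$ parts. Equivalently, place $N$ positions in a row, close a uniformly chosen set of $r$ of the $n$ gaps, and record the block lengths.

On $L^2(P)$, let $\Pi$ be the projection onto constants, and regard $\zeta$ as a unitary multiplication operator. For a fixed set of closed gaps,
$$\prod_{\text{blocks}}\mathbb E\,\zeta(x)^{\text{length}}=\langle1,\zeta T_1\zeta\cdots T_n\zeta1\rangle,$$
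where $T_j=I$ at a closed gap and $T_j=\Pi$ at an open gap. Summing over sets of gaps gives
$$\Psi(s):=\sum_r\binom nrs^r(1-s)^{n-r}\psi_r=\bigl\langle1,\zeta\,[(\Pi+s(I-\Pi))\zeta]^n1\bigr\rangle .$$
For complex $|s|\le1$, the operator $\Pi+s(I-\Pi)$ is a contraction. Hence $|\Psi(s)|\le1$. Part (i) follows from $\Psi(-1)=2^n\sum_rW^*_r\psi_r$.

For (ii), write $\Psi(s)=\sum_jc_js^j$. Cauchy's estimate gives $|c_j|\le1$, and conversion to the Bernstein basis gives
$$\psi_r=\sum_jc_j\binom rj\Big/\binom nj .$$
For $j<\kappa$, we have $\sum_rW_r\binom rj=W^{(j)}(1)/j!=0$. For $j\ge\kappa$, use $\binom rj/\binom nj\le(r/n)^j\le4^{-j}$. □

To pass from these products to discontinuous strategies, we first reduce to distributions with few atoms. The idea comes from the small-range distributions of Zhandry (2012).

**Lemma 5.** *For every measurable $A$, the supremum of $|\nu_W(A)|$ over all $P$ is at most twice its supremum over distributions supported on at most $8N^4$ points.*

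*Proof.* Write $\nu_W(A)=\int H\,dP^{\otimes N}$, where $H$ is bounded and does not depend on $P$. Let $P_K$ be the empirical distribution of $K$ draws from $P$. Among $N$ uniform indices in $\{1,\dots,K\}$, a given pattern of coincidences with $j$ classes has probability $K(K-1)\cdots(K-j+1)/K^N$. Consequently,
$$\mathbb E\int H\,dP_K^{\otimes N}=G(1/K)$$
for a polynomial $G$ of degree less than $N$, and $G(0)=\nu_W(A)$.

On $[0,1/(2N^2)]$, Markov's polynomial inequality gives $\|G'\|_\infty\le4N^4\|G\|_\infty$. Every point of this interval is within $1/(8N^4)$ of some $1/K$ with $2N^2\le K\le8N^4$. Thus $\|G\|_\infty\le2\max_K|G(1/K)|$ over these $K$. □

### 4.2. Finite Feasible Sets

Set $\Lambda=9N^4\log(N+1)$. The next bound is uniform in $P$. For related bounds between ordinary convolution powers, with polynomial rates, see Götze & Zaitsev (2018).

**Proposition 6.** *If $A\subseteq\mathbb R^d$ is defined by $k$ strict or weak affine inequalities, then*
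$$|\nu_W(A)|\le2\varepsilon(W)\min\{\Lambda^k,\ 2(2k+4d)^d\Lambda^{2d+1}\}.$$

*Proof.* Fix points $t_1,\dots,t_K$ with $K\le8N^4$, and let $\mathcal C=\{u\in\mathbb Z_{\ge0}^K:\sum_ju_j=N\}$. We show that
$$\mathbf 1_A\Bigl(\frac1N\sum_ju_jt_j\Bigr)=\int e^{i\omega^\top u}\,d\lambda(\omega)\qquad(u\in\mathcal C) \tag{2}$$
for a complex measure $\lambda$ whose total variation is at most the minimum in the statement.

This suffices. Suppose $P$ has distinct atoms $t_j$, and put $u_j=\sum_{i:x_i=t_j}v_i$. Then $e^{i\omega^\top u}=\prod_i\zeta(x_i)^{v_i}$ for $\zeta(t_j)=e^{i\omega_j}$. The definition of $\varepsilon(W)$ and Lemma 5 give the claim.

Consider one inequality. Since $\mathcal C$ is finite and $\sum u_j=N$, it is equivalent on $\mathcal C$ to $\alpha^\top u>0$ for some $\alpha$ with $\alpha^\top u\ne0$ throughout $\mathcal C$. Following Muroga et al. (1961), choose a vertex of
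$$\{\alpha':\operatorname{sign}(\alpha^\top u)\,\alpha'^\top u\ge1\text{ for all }u\in\mathcal C\}.$$
A vertex exists because this polyhedron is nonempty and $\mathcal C$ spans $\mathbb R^K$. By Cramer's rule and Hadamard's inequality, a positive multiple of the vertex has integer entries of modulus at most $(N+1)^K$. Replace $\alpha$ by this multiple and put $T=(N+1)^{K+1}$. Then
$$\mathbf 1\{\alpha^\top u>0\}=\int_{-1/2}^{1/2}e^{2\pi is\alpha^\top u}\sum_{j=1}^Te^{-2\pi ijs}\,ds .$$
The sum has modulus at most $\min\{T,1/(2|s|)\}$, so its $L^1$ norm is at most $1+\log T\le\Lambda$. Multiplying $k$ such representations proves (2) with the bound $\Lambda^k$.

For the other bound, intersect $A$ with a cube containing all the $t_j$. Making all inequalities weak gives a polytope with $k+2d$ constraints, and our set is a union of relative interiors of its faces. Each face has at most $k+2d$ facets. The barycentric subdivision therefore has at most $2^{d+1}(k+2d)^d$ relatively open simplices. Each is defined by at most $2d+1$ inequalities. Add the representations of those contained in $A$. □

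Under Assumption 3(a), put
$$\Gamma=2M\min\{\Lambda^{M-1},\ 2(2M+4d)^d\Lambda^{2d+1}\}.$$
Each cell $\{y:z(y)=z\}$ is defined by $M-1$ inequalities. Equation (1) and Proposition 6 give
$$|\operatorname{bias}(\rho_W)|\le\Gamma B\,\varepsilon(W). \tag{3}$$

**Theorem 7.** *Under Assumption 3(a), let $\rho^*$ be the output of Algorithm 1 for $W^*(s)=(1-s/2)^{N-1}$. For every $P$ with a finite mean,*
$$|\operatorname{bias}(\rho^*)|\le2^{1-N}\,\Gamma B .$$
*The fully averaged version also satisfies $|\rho^*|\le\Gamma\sum_i\max_z|f(z,x_i)|$ on every sample.*

For a fixed problem, $\Gamma$ is polynomially bounded in $N$. Together with Proposition 1, this shows that the least worst-case bias on a bounded $X$ is $2^{-N+O(\log N)}$. For growing problems, the upper bound remains $2^{-N+o(N)}B$ whenever $\min\{d,M\}\log(MN)=o(N)$. The second assertion shows that $\rho^*$ is polynomially bounded on bounded data, although its coefficients are exponentially large.

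*Proof.* The bias bound follows from (3) and Lemma 4(i).

For the second assertion, let $r(v)$ count the zeros of $v$. Then
$$\rho^*=\sum_i\sum_{v:v_i=0}\gamma_{r(v)}f(z(\hat\theta_v),x_i),\qquad
\gamma_r=-\frac{(-1/2)^r}{r\binom Nr}=\frac12\int_0^1\Bigl(-\frac t2\Bigr)^{r-1}(1-t)^{N-r}dt .$$
For unimodular $\zeta_1,\dots,\zeta_N$, with $[s^N]$ denoting coefficient extraction,
$$\sum_{v:v_i=0}\gamma_{r(v)}\prod_j\zeta_j^{v_j}
=\frac12\int_0^1[s^N]\prod_{j\ne i}\Bigl(\frac{(1-t)s\zeta_j}{1-s\zeta_j}-\frac t2\Bigr)dt. \tag{4}$$
For $0<t<1$, put $\beta=\sqrt{t/(2-t)}<1$. Each factor equals $(1-t/2)(s\zeta_j-\beta^2)/(1-s\zeta_j)$, whose modulus on $|s|=\beta$ is $(1-t/2)\beta$. By Cauchy's estimate, the coefficient has modulus at most $1/\beta\le\sqrt{2/t}$. Thus (4) has modulus at most $\sqrt2$.

Apply (2) to each cell with $K=N$ and $t_j=x_j$. Each representing measure has total variation at most $\Gamma/(2M)$. Summing over the cells and over $i$ proves the assertion. □

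### 4.3. Semi-Algebraic Feasible Sets

We now approximate sets with curved boundaries by unions of cubes, in coordinates adapted to $P$. The argument borrows three standard devices: bases of maximal determinant (see Awerbuch & Kleinberg, 2004), dissociated sets (see Tao & Vu, 2009), and decoupling (Costello et al., 2006). Fox et al. (2021) study related anti-concentration questions for semi-algebraic sets.

**Lemma 8.** *For $d,D\ge1$, put $k=dD^2$. There is $R=R(d,D)$ with the following property. Suppose each of $u_1,\dots,u_k\in\mathbb R^d$ is at distance at least $R$ from the span of any $d-1$ others. For every $y$ and every nonzero polynomial $p$ of degree at most $D$, some point $y+\sum_{i\in I}u_i$ is at distance greater than $\sqrt d$ from $\{p=0\}$.*

*Proof.* Translate a point maximizing $|p|$ among these $2^k$ points to the origin, reversing some $u_i$ as needed. Then $|p|\le\lambda:=|p(0)|$ on all subset sums.

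Divide the vectors into $D^2$ successive groups of size $d$, each maximizing the absolute determinant among the vectors still available. Every group is a basis. Let $Q_j$ be the set of linear combinations of group $j$ with coefficients in $[-1,1]$. By Cramer's rule, all vectors in later groups lie in $Q_j$. Hence $Q_{j'}\subseteq dQ_j$ for $j'\ge j$.

Let $p_e$ be the homogeneous part of $p$ of degree $e$. We show by downward induction on $e=D,\dots,1$ that
$$|p_e|\le C\lambda\quad\text{on }Q_j\text{ for all }j\ge(D-e)D+e,$$
where $C$ depends only on $d,D$. Consider the $e$ groups numbered $(D-e)D+1,\dots,(D-e)D+e$. Their subset sums lie in $kQ_{(D-e)D+1}$. By induction and homogeneity, the parts of degree greater than $e$ are $O(\lambda)$ there. So $p_0+\dots+p_e$ is $O(\lambda)$ on these subset sums.

Take its $e$-fold difference at $0$, using one direction from each group. The result is $e!$ times the symmetric multilinear form of $p_e$ on these directions, which is therefore $O(\lambda)$. Any point of $Q_j$ has coefficients of modulus at most $d$ in each of the $e$ bases. Multilinearity completes the induction.

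The last set $Q_{D^2}$ contains the ball of radius $R$, by the distance hypothesis. Thus $|p(w)-p(0)|\le C\lambda|w|/R$ for $|w|\le R$. Since $p\ne0$, this forces $\lambda>0$. Take $R>(C+1)\sqrt d$. □

**Proposition 9.** *Let $A$ be a Boolean combination of at most $D$ sets $\{p>0\}$ with $\deg p\le D$. If $\deg W\le n/4$ and $(1-s)^\kappa$ divides $W$, then for every $P$,*
$$|\nu_W(A)|\le C\|W\|\exp(-c\kappa/\log N),$$
*where $c,C$ depend only on $d,D$.*

*Proof.* Put $L=\lfloor c_0\kappa/\log N\rfloor$, with $c_0=c_0(d,D)$ sufficiently small. If $L=0$, use $|\nu_W(A)|\le\|W\|$. Otherwise take $k,R$ from Lemma 8 and set $q=\lfloor N/(2k)\rfloor$ and $\alpha=8L/q$. Since $1\le L\le c_0N$, we have $\alpha\le32kL/N\le1/2$.

By Lemma 5, we may assume that $P$ has at most $8N^4$ atoms. Subtract a tiny positive constant from each defining polynomial. This preserves membership at the finitely many values of $\hat\theta_v$ and makes every polynomial nonzero there. Next add independent uniform noise on $[-\tau,\tau]^d$ to each observation. For small $\tau$, no $\mu_r(A)$ changes. We work with this new distribution. After rescaling $A$, we may also let $\mu_r$ denote the law of $S=\sum_iv_ix_i$.

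*Step 1: linear functionals.* Call a linear functional $\ell$ *coarse* if there are reals $t_0,\dots,t_L$ such that, with probability at least $1-\alpha$, the value $\ell(x)$ is within distance $1$ of
$$\Bigl\{t_0+\sum_{j=1}^Le_jt_j:e_j\in\{0,\pm1\}\Bigr\}. \tag{5}$$
If $\ell$ is not coarse, then every interval $I$ of length $1$ satisfies
$$\Pr[\ell(x_1+\dots+x_q)\in I]\le2^{1-L}. \tag{6}$$

To prove this, generate $q$ independent pairs $(x_i,x_i')$ and select one member of each by a fair coin. Scan the pairs, stopping after $L$ marks. Mark a pair if $\ell(x_i-x_i')$ is more than $1$ away from all $\{0,\pm1\}$-combinations of the previously marked differences. Given the past and $x_i'$, a mark has probability greater than $\alpha$. Since $q\alpha=8L$, Chernoff's bound gives $L$ marks except with probability $e^{-L}$. The $2^L$ subset sums of the marked differences are pairwise more than $1$ apart. Conditioning on the pairs and on the unmarked coins proves (6).

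*Step 2: coordinates.* All sufficiently small functionals are coarse. The added noise makes the density of $\ell(x)$ at most $1/(2\tau\|\ell\|_\infty)$, where $\|\ell\|_\infty$ is the largest modulus of a coefficient. Every coarse functional thus satisfies
$$\tau\|\ell\|_\infty\le2\cdot3^L. \tag{7}$$
We can therefore choose coarse $\ell_1,\dots,\ell_d$ whose absolute determinant is at least half the supremum over such choices. Use them as coordinates, and measure all distances below in these coordinates.

By Cramer's rule, coarse functionals have coefficients of modulus at most $2$ in this basis. No functional of Euclidean norm $3\sqrt d$ is then coarse. By (6), every affine hyperplane $H$ satisfies
$$\Pr[\operatorname{dist}(x_1+\dots+x_q,H)\le R]\le C2^{-L}. \tag{8}$$

*Step 3: few cubes cover $S$.* Fix a coordinate $\ell_i$. Call an observation exceptional if its coordinate is more than $1$ away from the corresponding set (5). Since $N\alpha\le32kL$, at most $CL$ observations are exceptional, except with probability $e^{-L}$.

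The other observations contribute to $\ell_i(S)$ one of at most $(2N+1)^{L+1}$ numbers, up to an error of $N$. The exceptional observations have at most $(8N^5+1)^{CL}$ choices of underlying atoms and multiplicities. By (7), their noise contributes at most $2dN3^L$. Consequently, there is a family $\mathcal Q$ of $N^{CL}$ disjoint half-open unit lattice cubes, independent of $v$, that contains $S$ with probability at least $1-de^{-L}$.

*Step 4: $S$ avoids the boundary.* Fix $v\in\mathcal V_r$ with $r\le n/4$. At least $N-2r\ge kq$ of its entries equal $1$. Conditioning on all but $kq$ of the corresponding observations, and on the rest of the sample, write $S=y+S_1+\dots+S_k$. Here the $S_i$ are independent sums of $q$ observations. Let $S_i'$ be independent copies.

For a defining polynomial $p$, let $E$ be the set of points within $\sqrt d$ of $\{p=0\}$. By $k$ applications of Cauchy–Schwarz, $\Pr[S\in E]^{2^k}$ is at most the probability that all $2^k$ sums obtained by choosing between $S_i$ and $S_i'$ lie in $E$. By Lemma 8, this requires some $S_i'-S_i$ to be within $R$ of the span of $d-1$ other differences. By (8), that has probability at most $C2^{-L}$. Hence $\Pr[S\in E]\le Ce^{-cL}$.

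*Step 5: conclusion.* Let $A'$ be the union of the cubes in $\mathcal Q$ contained in $A$. Outside the exceptional events of Steps 3 and 4, $S$ lies in a cube of $\mathcal Q$ on which every defining polynomial has constant sign. Thus $\mu_r(A\setminus A')\le Ce^{-cL}$ for $r\le n/4$. Each cube is defined by $2d$ inequalities, so Proposition 6 and Lemma 4(ii) give
$$|\nu_W(A)|\le\|W\|\bigl(N^{CL}4^{-\kappa}+Ce^{-cL}\bigr).$$
These constants do not depend on $c_0$. Choose $c_0$ so that $N^{CL}\le2^\kappa$. □

It remains to find polynomials with a zero of high order at $1$ and small coefficients. For $1\le m\le\sqrt n/4$, define
$$U_m(s)=1-\sum_{j=1}^mw_js^{(2j-1)^2},\qquad w_j=\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{(2i-1)^2}{(2i-1)^2-(2j-1)^2}.$$
The $w_j$ are the Lagrange weights for extrapolation to $0$, so $(1-s)^m$ divides $U_m$. Direct calculation gives
$$w_1=\prod_{i=2}^m\Bigl(1+\frac1{4i(i-1)}\Bigr)<2,\qquad
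\Bigl|\frac{w_{j+1}}{w_j}\Bigr|=\frac{2j-1}{2j+1}\cdot\frac{m-j}{m+j}.$$
Therefore
$$|w_j|\le\frac2{2j-1},\qquad\|U_m\|\le3m. \tag{9}$$
Put $h=\lfloor n/(16m^2)\rfloor$. Both $U_m(s)^h$ and $U_m(s^h)$ have degree at most $n/4$.

**Theorem 10.** *Under Assumption 3(b), for $W$ as in Proposition 9 with $\kappa\ge1$ and every $P$ with a finite mean,*
$$|\operatorname{bias}(\rho_W)|\le CB\|W\|\exp(-c\kappa/\log N). \tag{10}$$
*In particular, for large $N$, the choice $W=U_m^h$ with $m=\lceil\log^2N\rceil$ gives*
$$|\operatorname{bias}(\rho_W)|\le CB\exp(-cN/\log^3N).$$
*The constants depend only on the optimization problem.*

*Proof.* By the Tarski–Seidenberg theorem, $\{(y,\theta,t):f(z(y),\theta)>t\}$ is semi-algebraic. Its sections $A_t=\{y:f(z(y),\theta^*)>t\}$ therefore satisfy Proposition 9 with a common $D$. Since $\nu_W(\mathbb R^d)=W(1)=0$, the integral in (1) equals $\int_{-B}^B\nu_W(A_t)\,dt$. This proves (10).

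For $W=U_m^h$, take $\kappa=mh$. Then $\kappa/\log N$ has order $N/\log^3N$, while $\log\|W\|\le h\log(3m)=o(\kappa/\log N)$. □

The same proof handles an estimated covariance in Example 3 when $P$ has finite second moments. The strategy is then a semi-algebraic function of the sample mean of $(x,xx^\top)$, with $N$ entering only as a parameter. Apply that function to the weighted mean, and evaluate the result using the mean and unbiased covariance of the held-out observations. Identity (1), and hence (10), holds whenever $W_1=0$. This includes $W(s)=U_m(s^h)$ with $h\ge2$.

### 4.4. Controlling Variance and Computation

The full average in Theorem 7 has exponentially many terms. Sampling preserves its bias but not its pointwise bound. The following choice accepts more bias in return for low variance and few optimizations.

**Theorem 11.** *For $1\le m\le\sqrt n/4$, let $\rho_m$ be the sampled version of Algorithm 1 with $W(s)=U_m(s^h)$. It solves $m$ optimization problems and satisfies*
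$$|\operatorname{bias}(\rho_m)|\le
\begin{cases}6m\,4^{-m}\,\Gamma B&\text{under Assumption 3(a),}\\ CmB\exp(-cm/\log N)&\text{under Assumption 3(b).}\end{cases}$$
*If $\sigma^2=\mathbb E|x-\theta^*|^2<\infty$ and $\bar a=\max_z|a(z)|$, then*
$$\bigl(\mathbb E(\rho_m-f(\hat z,\theta^*))^2\bigr)^{1/2}\le62\,m\,\bar a\sigma/\sqrt N .$$

*Proof.* The bias bounds follow from (3), Lemma 4(ii), (9) and (10), with $\kappa=m$.

Let $v$ be uniform on $\mathcal V_r$ with $1\le r\le n/4$. In the block description from Lemma 4, two positions at distance $j$ share a block with probability at most $4^{-j}$. Hence $\mathbb E\sum_iv_i^2\le2N$ and $\mathbb E|\hat\theta_v-\theta^*|^2\le2\sigma^2/N$. Optimality of $z(y)$ gives
$$0\le V(\theta^*)-f(z(y),\theta^*)\le2\bar a|y-\theta^*|. \tag{11}$$
The held-out mean has mean squared error $\sigma^2/r$. It follows that
$$\|F(v)-V(\theta^*)\|_{L^2}\le\bar a\sigma\bigl(r^{-1/2}+2\sqrt{2/N}\bigr)\le3\bar a\sigma/\sqrt r .$$
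Using $\sum_jw_j=1$, (9) and $h\ge N/(64m^2)$, we obtain
$$\|\rho_m-V(\theta^*)\|_{L^2}\le\frac{6\bar a\sigma}{\sqrt h}\sum_{j\ge1}\frac1{(2j-1)^2}\le\frac{60\,m\bar a\sigma}{\sqrt N}.$$
Finally, (11) gives $\|V(\theta^*)-f(\hat z,\theta^*)\|_{L^2}\le2\bar a\sigma/\sqrt N$. □

For a fixed finite problem, $O(\log N)$ solver calls therefore achieve any prescribed inverse-polynomial bias, with error $O(\log N/\sqrt N)$. For a semi-algebraic problem, $m=\lceil\log^3N\rceil$ gives bias $O(BN^{-c\log N})$ and error $O(\log^3N/\sqrt N)$.

## 5. Conclusion

The value of an optimized strategy can be estimated almost without bias from its own training sample, with no Gaussian approximation. For nontrivial finite problems, the best worst-case bias is $2^{-N}$ up to polynomial factors. Semi-algebraic problems admit nearly exponential decay, whereas general compact problems can force a bias of order $1/N$.

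Several questions remain. We do not know whether the logarithms in Theorem 10 can be removed, or whether exponentially small bias is compatible with vanishing mean squared error over all bounded distributions. The factor $\Gamma$ is also large, and we have not evaluated the algorithms experimentally at moderate sample sizes.
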